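# LIMIT LAWS OF THE ANNEALING DIFFUSION FOR ANALYTIC POTENTIALS IN $\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $U$ be a real analytic function on $\mathbb R^n$ satisfying the growth conditions of Chiang, Hwang and Sheu, with no restriction on its critical points, and let $dZ=-\nabla U(Z)\,dt+\sigma(t)\,dW$. Suppose that $\beta=2/\sigma^2$ increases to infinity and that $d\beta/dt=O((\log\beta)^{-1-\eta})$ for some $\eta>0$. This allows $\sigma^2=c/\log t$ for every $c>0$, and $\sigma^2=t^{-\theta}$ for every $0<\theta<1$.

We prove that the law of $Z(t)$ then always converges weakly. In total variation it approaches a mixture of Gibbs measures conditioned on finitely many disjoint sets, and each of these outcomes has positive probability from every starting point. The number of outcomes is at most the number of eigenvalues of the generator that are integrable along the schedule. In particular, annealing succeeds whenever the integral of the spectral gap diverges.

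The main tool is a Poincaré inequality, relative to a fixed finite partition of $\mathbb R^n$, whose constant stays bounded as the temperature tends to zero. For finiteness of the set of outcomes, the bound on $d\beta/dt$ is optimal up to a power of $\log\beta$. If the bound is dropped, the law can fail to converge under arbitrarily slow monotone cooling.

**Key words.** diffusion, simulated annealing, analytic potential, Poincaré inequality, resolution of singularities, entropic barrier

**AMS subject classifications.** 60H10, 60J60, 32B20, 90C26

## 1. Introduction

For a real analytic $U:\mathbb R^n\to[0,\infty)$ and a noise level $\sigma(t)$ decreasing to zero, let $p(s,x,t,\cdot)$ be the transition probability of

$$dZ(t)=-\nabla U(Z(t))\,dt+\sigma(t)\,dW(t).\tag{1.1}$$

Put $\beta=2/\sigma^2$, and let $\pi_\beta$ be the probability measure proportional to $e^{-\beta U}dx$. We assume growth conditions on $U$ at infinity and the speed limit

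$$0\le d\beta/dt\le C(\log\beta)^{-1-\eta},\qquad \eta>0.\tag{1.2}$$

We show that there are finitely many disjoint sets $\Omega_1,\dots,\Omega_r$ and weights $w_a(x)>0$ such that, in total variation,

$$p(0,x,t,\cdot)-\sum_{a=1}^r w_a(x)\,\pi_{\beta(t)}(\,\cdot\mid\Omega_a)\to0.\tag{1.3}$$

The sets $\Omega_a$ come from a finite list that depends only on $U$. It follows that $p(0,x,t,\cdot)$ has a weak limit, whether or not the cooling is slow enough to find the global minimum. This is a counterpart for annealing of Łojasiewicz's theorem [16] that bounded gradient trajectories of an analytic function converge.

No nondegeneracy is assumed. The critical points may form singular varieties, along which the process keeps diffusing. It may also be held by narrow passages that involve no rise in $U$. In § 9 we give a polynomial with a single local minimum for which the limit law under power-law cooling charges a saddle point.

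The proof has a static part and a dynamic part. In the static part we resolve the singularities of $U$. In each chart the Gibbs measure becomes log-concave or monotone in logarithmic coordinates, and so satisfies a Poincaré inequality that is uniform in $\beta$. Thus $\mathbb R^n$ splits into finitely many cells, and the only slow variables are the masses of the cells.

In the dynamic part we compare the density $p$ of $Z(t)$ with multiples $\rho$ of $e^{-\beta U}$, normalized on each cell in turn. The overlap $\int p\rho/(p+\rho)$ is bounded, and it increases up to an integrable error. This forces the masses of the cells to converge. We never have to compute the rates of passage between cells.

Chiang, Hwang and Sheu [5] proved convergence to $\lim\pi_\beta$ when $\sigma^2=c/\log t$ with $c$ large. They also argued heuristically that the second eigenvalue of the generator should decide the matter. The sharp constant was obtained in [11], [12], [18], [21], and the growth conditions were weakened in [7]. For analytic $U$, Theorem 3 below turns the eigenvalue heuristic into a sufficient condition valid throughout the range (1.2).

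Faster cooling is well understood on finite state spaces [4], [9], [20]. Schedules that cool too quickly for convergence to the global minima are also studied, for diffusions as well as chains, in [19]. The idea that monotone functionals force an inhomogeneous averaging process to settle into classes comes from the finite state theory [3], [10].

The closest work on singular potentials is that of Wang and Zhu [22]. For sufficiently slow logarithmic cooling they find the occupation probabilities of the components of the zero set. For two wells at the critical constant they give an integral test under a hypothesis on the capacity. They assume a Poincaré inequality on a partition with a loss $e^{\delta\beta}$, and Theorem 1 provides an inequality of this type with no loss. Larsson [14] studies the motion along the zero set of an analytic potential. Low temperature Poincaré inequalities without exponential loss were known for Morse functions [17] and near nondegenerate manifolds of minima [8]. We know of no earlier published convergence theorem that covers all analytic potentials under power-law cooling, or under logarithmic cooling below the critical constant.

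Two questions are not settled here. The schedule $\sigma^2=c/t$ lies just outside (1.2). Also, we prove that divergence of the integral of the spectral gap is necessary for $r=1$ only under an extra hypothesis (§ 9).

## 2. Statement of results

We use the following assumptions.

**(A1)** $U$ is real analytic on $\mathbb R^n$ and $\min U=0$. Both $U(x)$ and $|\nabla U(x)|$ tend to $\infty$ as $|x|\to\infty$, and $|\nabla U|^2-\Delta U$ is bounded below.

**(A2)** $\beta(t)=2/\sigma^2(t)$ is continuously differentiable, $\beta(0)>2$, $\beta(t)\to\infty$, and (1.2) holds.

Apart from analyticity, (A1) is the first assumption of [5]. Following the gradient downhill from $x$ shows that $U(x)\ge|x|-C$. Hence $\mu=\mu_\beta:=e^{-\beta U}dx$ is a finite measure.

Let $0=\lambda_1(\beta)<\lambda_2(\beta)\le\cdots$ be the eigenvalues of $-\beta^{-1}\Delta+\nabla U\cdot\nabla$ in $L^2(\mu)$. We identify measures with their densities and write $\|\cdot\|$ for the $L^1$ norm. For a subanalytic set $\Omega$ of positive Lebesgue measure, define

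$$\pi^\Omega_\beta:=\pi_\beta(\,\cdot\mid\Omega),\qquad \pi^\Omega:=\lim_{\beta\to\infty}\pi_\beta^\Omega,$$

$$Q_\Omega(\beta):=\inf_f\int\big(|\nabla f|^2+(f-1_\Omega)^2\big)\,d\mu,\qquad \kappa_\Omega(\beta):=\frac{Q_\Omega(\beta)}{\mu(\Omega)}.$$

Test functions $f$ are always bounded and locally Lipschitz. The weak limit $\pi^\Omega$ exists by Lemma 1 below.

**THEOREM 1.** *Assume* (A1). *There are disjoint subanalytic sets $P_1,\dots,P_N$ of positive measure, covering $\mathbb R^n$ up to a null set, and a constant $C$ such that for all large $\beta$ and all $f$,*

$$\sum_{i=1}^N\int_{P_i}(f-f_i)^2\,d\mu\le C\int_{\mathbb R^n}|\nabla f|^2\,d\mu,\qquad f_i:=\int f\,d\pi_\beta^{P_i}.\tag{2.1}$$

*In particular, $\lambda_{N+1}(\beta)\ge1/(C\beta)$.*

We call the $P_i$ *cells*. Inequality (2.1) survives if the cells are cut into finitely many subanalytic parts, and any such partition may be used below.

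**THEOREM 2.** *Assume* (A1) *and* (A2). *There are disjoint unions of cells $\Omega_1,\dots,\Omega_r$ with the following property. For every $x$ there are numbers $w_a(x)>0$ with sum one such that*

$$\Big\|p(0,x,t,\cdot)-\sum_{a=1}^rw_a(x)\,\pi^{\Omega_a}_{\beta(t)}\Big\|\to0\quad\text{as }t\to\infty.$$

*Hence $p(0,x,t,\cdot)\to\sum_aw_a(x)\pi^{\Omega_a}$ weakly. Moreover, each indicator $1_{\Omega_a}(Z(t))$ converges in probability.*

**THEOREM 3.** *Assume* (A1) *and* (A2), *and let $r$ be as in Theorem 2.*

(i) *We have $\int^\infty\lambda_r(\beta(t))\,dt<\infty$. If $r=1$, and in particular if $\int^\infty\lambda_2(\beta(t))\,dt=\infty$, then $\|p(0,x,t,\cdot)-\pi_{\beta(t)}\|\to0$ for every $x$.*

(ii) *Let $\Omega$ be subanalytic, of positive measure, with $\int^\infty\kappa_\Omega(\beta(t))\,\sigma^2(t)\,dt<\infty$. Then for every $x$ the weak limit of $p(0,x,t,\cdot)$ dominates a positive multiple of $\pi^\Omega$.*

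**THEOREM 4.** *There is a function $U$ on $\mathbb R^{32}$ satisfying* (A1) *with the following property. Given any $\beta_*(t)\uparrow\infty$, there is a smooth nondecreasing $\beta(t)\to\infty$, with $\beta\le\beta_*$ for large $t$, such that $p(0,x,t,\cdot)$ has no weak limit for any $x$.*

*Remark* 1. Assumption (A2) allows $\sigma^2=(\log t)^{1+\eta}/t$ for large $t$. Theorem 2 becomes false if the exponent $-1-\eta$ in (1.2) is replaced by $1+\eta$; see § 9.

*Remark* 2. The schedule in Theorem 4 alternates long plateaus with sudden drops. Each drop moves a fixed fraction of the mass away from the minimizer selected by the Gibbs measure.

## 3. Proof of Theorems 2 and 3

The proof rests on Theorem 1 and four lemmas. Write $\mu_i=\mu(P_i)$, $\pi_i=\pi_\beta^{P_i}$, $U_i=\int U\,d\pi_i$ and $H_i=\operatorname{ess\,inf}_{P_i}U$.

**LEMMA 1.** (a) *$U$ has finitely many critical values. Let $d(s)$ be the smaller of $1$ and the distance from $s$ to these values. For large $\beta$ and all $f$,*

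$$\int\beta^2d(U)^2f^2\,d\mu\le C\int(f^2+|\nabla f|^2)\,d\mu.\tag{3.1}$$

(b) *The limits $\pi^\Omega$ exist. For large $\beta$,*

$$\beta^{-C}\le\mu_ie^{\beta H_i}\le C,\qquad 0\le U_i-H_i\le \frac C\beta,\qquad \int(U-U_i)^2d\pi_i\le \frac C{\beta^2}.\tag{3.2}$$

*Each ratio $\mu_i/\mu_j$ either increases to $\infty$ for large $\beta$, or has bounded variation near $\beta=\infty$.*

Put $c_{ij}=\lim\mu_i/\mu_j\in[0,\infty]$. Write $i\sim j$ if $0<c_{ij}<\infty$. This is an equivalence relation.

We use the time $\tau=\int_0^t ds/\beta(s)$, which tends to infinity because $d\beta/dt$ is bounded. A prime denotes $d/d\tau$. Put $\ell=\log\beta$ and $b=\ell'=d\beta/dt$. By (A2),

$$0\le b\le C\ell^{-1-\eta},\qquad b\ell\to0,\qquad\int^\infty(b^2+b/\beta)\,d\tau<\infty.\tag{3.3}$$

A *solution* is the density $p$ obtained by running the diffusion, from some time on, from a nonzero measure of mass at most one. After the starting time it is a positive classical solution of

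$$p'=\nabla\cdot(\nabla p+\beta p\nabla U).\tag{3.4}$$

The evolution is linear, preserves order and mass, and contracts $L^1$. It is continuous in $L^1$ at the starting time if the initial measure has a density.

A *reference* is a function $\rho=ve^{-\beta U}/\mu_j$, where the index $j$ and the constant $v>0$ are fixed. Given a solution and a reference, put

$$h=\frac p\rho,\qquad z_i=\int_{P_i}\rho,\qquad A=\int\frac{h}{1+h}\,\rho\in[0,1],\qquad D=\int\frac{|\nabla h|^2}{(1+h)^3}\,\rho .$$

**LEMMA 2.** *For each reference there is an integrable function $\varepsilon(\tau)\ge0$, the same for all solutions, such that*

$$A(\tau_2)-A(\tau_1)\ge\int_{\tau_1}^{\tau_2}(D-\varepsilon)\,d\tau$$

*for all large $\tau_1<\tau_2$. Hence $A$ converges, and $\int_s^\infty D\,d\tau\le2$ for large $s$.*

**LEMMA 3.** *For each solution of mass one there is a probability vector $m$ such that $\liminf_{\tau\to\infty}\|p-\sum m_i\pi_i\|=0$.*

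**LEMMA 4.** *Fix a reference, and a union of cells $\Omega$ with $\mu(\Omega)=O(\mu_j)$. Put $\Lambda=\int_\Omega(1-h)_+^3\rho$. Let $s_0\le\dots\le s_q$ have gaps at most $2$, and suppose that $Q_\Omega<e_k\mu_j$ at time $s_k$, where $e_k\le1$. Then*

$$\Lambda(\tau)\le\Lambda(s_0)+C\sum_{k=0}^qe_k+o(1),\qquad s_0\le\tau\le s_q+2.$$

*Here $o(1)\to0$ as $s_0\to\infty$, uniformly in the solution, in $q$ and in the times $s_k$.*

We now deduce the theorems. In Steps 1–3, $p$ is a solution of mass one and $m$ is given by Lemma 3.

*Step 1. The distribution of $h$ converges.* Fix $j$, and let $\rho=e^{-\beta U}/\mu_j$ and $h=p/\rho$. By Lemma 2 for the reference $v\rho$, the integral $\int v(h+v)^{-1}p$ converges for every $v>0$. These integrals determine a probability measure on $[0,\infty]$, by uniqueness of the Stieltjes transform. So the law of $h$ under $p$ converges weakly on $[0,\infty]$.

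Along the times given by Lemma 3, $hz_i\to m_i$ in $\pi_i$-probability, while $z_i\to c_{ij}$. This identifies the limit. For $\chi\in C_c(0,\infty)$ we obtain, as $\tau\to\infty$ through all values,

$$\int\chi(h)\rho=\int\frac{\chi(h)}h\,p\to\sum_{i\sim j}c_{ij}\,\chi(m_i/c_{ij}).\tag{3.5}$$

*Step 2. Quiet times.* Call a sequence of times tending to infinity *quiet* if $D\to0$ along it for each of the $N$ references with $v=1$.

Let $f=\chi(h)$, where $\chi$ is Lipschitz, vanishes at $0$ and is constant near infinity. Along a quiet sequence,

$$\int|\nabla f|^2\rho\to0,\qquad\int_{P_i}f^2\rho\to0\quad\text{for }i\not\sim j.\tag{3.6}$$

Indeed, the first integral is at most $CD$. If $c_{ij}=0$, the second is at most $Cz_i$. If $c_{ij}=\infty$, use $z_i|f_i|\le C\int p$ and (2.1) to bound it by $CD+z_if_i^2\le CD+C/z_i$.

Next apply (2.1) to $h/(1+h)$. Along a subsequence, for each $i\sim j$, $h$ converges in $\pi_i$-probability to a constant $y_i$. This constant is finite because $\int h\rho=1$. By (3.5) and (3.6), for $\chi\in C_c^1(0,\infty)$,

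$$\sum_{i\sim j}c_{ij}\,\chi^2(y_i)=\sum_{i\sim j}c_{ij}\,\chi^2(m_i/c_{ij}).$$

So each nonzero $y_i$ is one of the numbers $m_k/c_{kj}$, and the numbers $\tilde m_i=c_{ij}y_i$ satisfy $\sum_{i\sim j}\tilde m_i=\sum_{i\sim j}m_i$.

Do this for one $j$ in each equivalence class. We obtain a probability vector $\tilde m$ in a finite set $\mathcal M$ that depends only on $m$. Since $p/\pi_i\to\tilde m_i$ in $\pi_i$-probability and the total masses agree,

$$\Big\|p-\sum\tilde m_i\pi_i\Big\|\to0\tag{3.7}$$

along the subsequence.

*Step 3. All times.* Suppose (3.7) holds along a quiet sequence $s_k$. We claim that it holds uniformly on the intervals $[s_k,s_k+2]$.

Fix $j$ with $\tilde m_j>0$, so that $y_j=\tilde m_j$. Let $\Omega$ be the union of the $P_i$ with $i\sim j$ and $y_i\ge y_j$. Choose $\chi$ as in Step 2, equal to $1$ on $[y_j,\infty)$ and to $0$ at every $y_i<y_j$. By (3.6), the test function $\chi(h)$ shows that $Q_\Omega/\mu_j\to0$ along $s_k$. For the reference with $v=\tilde m_j$ we also have $\Lambda(s_k)\to0$.

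Lemma 4 with $q=0$ now gives $\int_{P_j}(\tilde m_j\pi_j-p)_+\to0$ uniformly on $[s_k,s_k+2]$. Summing over $j$ and comparing total masses proves the claim.

By Lemma 2 there is a quiet sequence with $s_k\in[k,k+1]$. By Step 2 there are $m^k\in\mathcal M$ with $\|p-\sum m_i^k\pi_i\|\to0$ along $s_k$. Since $\mathcal M$ is finite, the claim gives $m^{k+1}=m^k$ for large $k$, and it also covers the intermediate times. Therefore

$$\Big\|p-\sum m_i\pi_i\Big\|\to0\quad\text{as }\tau\to\infty.\tag{3.8}$$

We call $m$ the *limit vector* of $p$. By scaling, every solution has one.

*Step 4. The set of limit vectors.* Let $\mathcal K\subset\mathbb R^N$ be the closure of the set of positive multiples of limit vectors, all starting times being allowed. It is a convex cone. We prove three properties. By scaling and continuity, it suffices to check the first two for limit vectors of solutions.

(a) *If $m,\bar m\in\mathcal K$, then $(m-\bar m)_+\in\mathcal K$.* Restart the evolution at time $s$ from $(p-\bar p)_+$. The result dominates $(p-\bar p)_+$ at later times, so its limit vector dominates $(m-\bar m)_+$. By (3.8), its mass tends to $\sum(m_i-\bar m_i)_+$ as $s\to\infty$. So these limit vectors tend to $(m-\bar m)_+$.

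(b) *If $m\in\mathcal K$, then for all $j$ and $v>0$ the vector $m_i^*=\min(m_i,vc_{ij})$ is in $\mathcal K$.* Let $\rho=e^{-\beta U}/\mu_j$, and restart at time $s$ from $\min(p,v\rho)$. This density is within $o(1)$ of $\sum m_i^*\pi_i$. Let $m^s$ be the new limit vector. Then $m^s\le m$ and $\sum m_i^s\to\sum m_i^*$.

The functional $A$ is Lipschitz in $L^1$, so Lemma 2 gives

$$\sum_iF_i(m_i^s)\ge\sum_iF_i(m_i^*)-o(1),\qquad F_i(y)=\frac{yc_{ij}}{y+c_{ij}}.$$

Here $F_i(y)=y$ if $c_{ij}=\infty$, and $F_i=0$ if $c_{ij}=0$. In all three cases, $m_i^*$ is the unique maximizer of $F_i(y)-y/(1+v)^2$ on $[0,m_i]$. Hence $m^s\to m^*$.

(c) *The vector $m_i^*=\lim\pi_\beta(P_i)$ is in $\mathcal K$.* Take $j$ with $v:=m_j^*>0$, so that $m_i^*=vc_{ij}$ and no $c_{ij}$ is infinite. Start at time $s$ from $\pi_\beta$ and argue as in (b), maximizing over $[0,1]$.

*Proof of Theorem 2.* By (a), $\mathcal K-\mathcal K$ is a vector sublattice of $\mathbb R^N$ with positive cone $\mathcal K$. Such a cone is generated by probability vectors $m^1,\dots,m^r$ with disjoint supports $I_1,\dots,I_r$. Put $\Omega_a=\bigcup_{i\in I_a}P_i$.

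Apply (b) to $m^a$ with $j\in I_a$ and $v=m_j^a$. The result is supported in $I_a$, so it is a multiple of $m^a$. It agrees with $m^a$ at $j$, so it equals $m^a$. Thus $m_i^a\le m_j^ac_{ij}$ for all $i,j\in I_a$, and exchanging $i$ and $j$ gives equality. This means that

$$\Big\|\sum_im_i^a\pi_i-\pi_\beta^{\Omega_a}\Big\|\to0.$$

The limit vector of any solution $p$ has the form $\sum w_am^a$, so (3.8) gives the stated convergence.

For positivity, take a solution $\bar p$ with $\bar w_a>0$. At a time after both have started, $p>0$ everywhere. So $\int(\bar p-Kp)_+<\bar w_a$ at that time for some large $K$. It follows that $Kw_a\ge\bar w_a-\int(\bar p-Kp)_+>0$.

Finally, given $\delta>0$, choose a solution $p^a$ of mass one whose limit vector is within $\delta$ of $m^a$ in the $\ell^1$ norm. At all large times, $\|p1_{\Omega_a}-w_ap^a\|\le2\delta$ and $\int_{\Omega_a^c}p^a\le2\delta$. By contraction,

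$$P\{Z(s)\in\Omega_a,\ Z(t)\notin\Omega_a\}\le4\delta\quad\text{for all large }s<t.$$

Since $P\{Z(t)\in\Omega_a\}$ converges, the indicators are Cauchy in probability. ∎

*Proof of Theorem 3.* (i) Take $p^a$ as above with $\delta$ small, and the reference with $j\in I_a$ and $v=m_j^a$. Let $\Theta$ be the piecewise linear function equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac34,\infty)$. Put $f^a=\Theta(h)$. We claim that

$$\int(f^a-1_{\Omega_a})^2\rho\to0.$$

On cells with $i\sim j$ this follows from (3.8). On cells with $c_{ij}=0$ it follows from $z_i\to0$. On the remaining cells $\pi_i/\rho\to0$, so for large $\tau$ the $\rho$-measure of $\{h\ge\frac14\}$ is at most $8$ times the error in (3.8).

Hence the functions $f^a/\mu(\Omega_a)^{1/2}$ are asymptotically orthonormal in $L^2(\mu)$. By the minimax principle, $\beta\lambda_r\le C\sum_aD_a$ for large $\tau$, where $D_a$ is the quantity $D$ for $p^a$ and its reference. As $dt=\beta\,d\tau$, Lemma 2 gives $\int^\infty\lambda_r\,dt<\infty$. If $r=1$, property (c) identifies $m^1$, and $\|p-\pi_\beta\|\to0$.

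(ii) Refine the partition so that $\Omega$ is a union of cells. Put $m_i^*=\lim\pi_\beta^\Omega(P_i)$, and take $j$ with $v:=m_j^*>0$. The hypothesis says that $\int^\infty (Q_\Omega/\mu_j)\,d\tau<\infty$. So we can choose $s_k\in[k,k+1]$ and summable $e_k$ as in Lemma 4.

Start at time $s_k$ from $\pi_\beta^\Omega$. By Lemma 4, $\sup_{\tau\ge s_k}\Lambda\to0$ as $k\to\infty$. So the limit vectors of these solutions tend to $m^*$, and $m^*\in\mathcal K$. Since all $w_a(x)$ are positive, $\sum w_a(x)m^a$ dominates a positive multiple of $m^*$. ∎

## 4. Proof of Theorem 1 and Lemma 1

We first treat monomials.

**LEMMA 4.1.** *Let $k,l$ be multi-indices, let $\gamma\in\mathbb R$, and let $\nu=u^le^{-\gamma u^k}du$ on $(0,1)^n$. For Lipschitz $f$,*

$$\inf_c\int(f-c)^2d\nu\le C\int|\nabla f|^2d\nu,$$

*where $C$ does not depend on $\gamma$.*

*Proof.* Put $w_i=-\log u_i$ and $\partial_i=\partial/\partial w_i$. Then $|\nabla_uf|^2=\sum e^{2w_i}(\partial_if)^2$, and the normalized density on $(0,\infty)^n$ is

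$$\varrho(w)\propto\exp\Big(-\sum(l_i+1)w_i-\gamma e^{-k\cdot w}\Big).$$

*Case $\gamma\ge0$.* Here $\varrho$ is log-concave, and we adapt the usual segment argument for convex domains. For $x,y\in(0,\infty)^n$ let $z=(1-s)x+sy$, and put $G_i(w)=e^{w_i}(\partial_if(w))^2$. Since $\int_0^1|y_i-x_i|e^{-z_i}ds\le1$, the Schwarz inequality gives

$$(f(y)-f(x))^2\le n\sum_i\int_0^1|y_i-x_i|\,G_i(z)\,ds.$$

By symmetry, and because $z_ie^{z_i}\le e^{2z_i}$, it suffices to show that

$$\int_0^{1/2}\!\!\iint|y_i-x_i|\,G_i(z)\varrho(x)\varrho(y)\,dx\,dy\,ds\le C_n\int z_iG_i(z)\varrho(z)\,dz.\tag{4.1}$$

Note that $s|y_i-x_i|\le z_i$ for $s\le\frac12$.

For $s\le\frac14$, put $\bar z=sx+(1-s)y$. Log-concavity gives $\varrho(x)\varrho(y)\le\varrho(z)\varrho(\bar z)$. Moreover,

$$dx\,dy\le2^ndz\,d\bar z,\qquad|y_i-x_i|\le2|\bar z_i-z_i|,\qquad s|\bar z_i-z_i|\le z_i.$$

For fixed $z,\bar z$, the integral of $2|\bar z_i-z_i|$ over the permitted values of $s$ is at most $2z_i$. This proves the bound for $s\le\frac14$.

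For $\frac14\le s\le\frac12$, we have $|y_i-x_i|\le4z_i$ and $\varrho(x)\varrho(y)\le\varrho(z)(\varrho(x)+\varrho(y))$. Replace the variable $y$ by $z$ in the first term, and $x$ by $z$ in the second. The Jacobian factors are at most $4^n$, and (4.1) follows.

*Case $\gamma<0$.* The variables with $k_i=0$ form a product factor covered by the first case, and Poincaré inequalities tensorize. So assume all $k_i\ge1$. Put $\delta=1/(1+|\gamma|)$. Then $-\partial_i\log\varrho\ge1$ everywhere, and $c/\delta\le-\partial_i\log\varrho\le C/\delta$ for $w\in(0,1)^n$.

In one variable, if $\partial\varrho\le-c\varrho/a$ on $(0,L)$ and $a\le L\le\infty$, then

$$\int_0^Lf^2\varrho\le C\int_0^af^2\varrho+Ca^2\int_0^L(\partial f)^2\varrho.$$

To see this, note that the derivative of $\min(w/a,1)f^2\varrho$ has nonnegative integral, and use the Schwarz inequality.

Apply this in each variable with $(a,L)=(1,\infty)$, and then in each variable with $(a,L)=(\delta,1)$. We obtain

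$$\int f^2\varrho\le C\int_{(0,\delta)^n}f^2\varrho+C\int|\nabla_wf|^2\varrho.$$

On $(0,\delta)^n$ the density varies by a bounded factor. Subtract from $f$ its Lebesgue mean on that cube, and use the ordinary Poincaré inequality. ∎

*Charts.* We use Hironaka's theorem in the following form; see [2] and [23, Thm. 2.3]. Let $x_0\in\mathbb R^n$ and $H=U(x_0)$. There is a proper analytic map $\Phi$ from an $n$-dimensional analytic manifold to a neighborhood of $x_0$, which is an isomorphism over $\{U\ne H\}$. Each point of $\Phi^{-1}(x_0)$ is the origin of coordinates $u$ in which

$$U\circ\Phi=H+au^k,\qquad\det d\Phi=J(u)u^l,\tag{4.2}$$

where $a\neq0$ is a constant, $k\ne0$, and $J$ does not vanish.

After rescaling, each chart contains $[-2,2]^n$. By properness, finitely many of the cubes $(-1,1)^n$ cover the preimage of a neighborhood of $x_0$. On each open orthant of $(-2,2)^n$, the map $\Phi$ is injective and Lipschitz. There $\mu$ pulls back, up to bounded factors and reflections of the coordinates, to $e^{-\beta H}\nu$ with $\gamma=\pm a\beta$.

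So if $O$ is the image of an orthant of $(-1,1)^n$, Lemma 4.1 gives

$$\inf_c\int_O(f-c)^2d\mu\le C\int|\nabla f|^2d\mu.\tag{4.3}$$

The sets $O$ are subanalytic. Finitely many of them cover any given compact set, up to a null set.

*Away from the critical points.* Expanding $\int|\nabla(Fe^{-\beta U/2})|^2dx\ge0$ gives, for compactly supported $F$,

$$\int|\nabla F|^2d\mu\ge\int\Big(\frac{\beta^2}4|\nabla U|^2-\frac\beta2\Delta U\Big)F^2d\mu.$$

Suppose $F$ vanishes on a fixed neighborhood of the critical set. By (A1), for large $\beta$,

$$\beta^2\int F^2d\mu\le C\int|\nabla F|^2d\mu.\tag{4.4}$$

Since $\mu$ is finite, cutoffs extend (4.4) to bounded $F$.

*Proof of Theorem 1.* Choose $R$ so that $R-1$ exceeds all critical values. The normalized gradient flow identifies each of the finitely many components of $\{U>R-1\}$ with $\Sigma\times(R-1,\infty)$, where $\Sigma$ is a compact connected manifold.

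On $\Sigma\times(R-1,R)$, the measure $\mu$ is comparable to the product of surface measure and $e^{-\beta s}ds$. By Lemma 4.1 and tensorization, (4.3) holds on this collar, with some constant $c$ attaining the infimum. On the same component, apply (4.4) to $\chi(U)(f-c)$, where $\chi$ rises from $0$ to $1$ on $[R-1,R]$. This gives (4.3) for $O=\Sigma\times(R,\infty)$.

Cover $\{U\le R\}$ by charts. We now have finitely many subanalytic sets that satisfy (4.3) and cover $\mathbb R^n$ up to a null set. Inequality (4.3) passes to subsets. Making the sets disjoint and discarding null ones proves (2.1). The eigenvalue bound follows by the minimax principle. ∎

*Proof of Lemma 1.* (a) By (4.2), $H$ is the only possible critical value near $x_0$. The critical set is compact, so there are finitely many critical values.

Let $x_0$ be critical, so that $d(U)\le|U-H|$. In a chart, suppose that $k_1\ge1$. Put $X=\gamma u^k$ and $F=\chi\cdot(f\circ\Phi)$, where $\chi$ is supported in $(-2,2)^n$ and equals $1$ on $[-1,1]^n$. Integrating the $u_1$-derivative of $u_1XF^2u^le^{-X}$ over $(0,2)^n$ gives

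$$k_1\int X^2F^2d\nu=(l_1+k_1+1)\int XF^2d\nu+2\int u_1XF\,\frac{\partial F}{\partial u_1}\,d\nu.$$

Hence $\int X^2F^2d\nu\le C\int(F^2+|\nabla F|^2)\,d\nu$. This bounds the part of the left side of (3.1) coming from a neighborhood of the critical set. The rest is bounded by (4.4), applied to $f$ times a cutoff.

(b) By [6], the volume of the fibers of a bounded subanalytic family is a polynomial in globally subanalytic functions of the parameter and their logarithms. Such functions of one variable have Puiseux expansions. So, as $s\downarrow0$,

$$\operatorname{vol}\big(P_i\cap\{U\le H_i+s\}\big)=s^{\alpha_i}\tilde q_i(\log(1/s))+O(s^{\alpha_i+\delta}),$$

where $\alpha_i,\delta>0$ and $\tilde q_i$ is a nonzero polynomial. This volume grows at most polynomially as $s\to\infty$. Taking the Laplace transform,

$$\mu_i=e^{-\beta H_i}\beta^{-\alpha_i}\big(q_i(\log\beta)+R_i(\beta)\big).\tag{4.5}$$

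Here $q_i$ is a polynomial with positive leading coefficient, and the $k$th derivative of $R_i$ is $O(\beta^{-\delta-k})$.

The mean and variance of $U$ under $\pi_i$ are $-d\log\mu_i/d\beta$ and $d^2\log\mu_i/d\beta^2$. This gives (3.2).

If the triples $(H_i,\alpha_i,\deg q_i)$ and $(H_j,\alpha_j,\deg q_j)$ differ, then $\mu_i/\mu_j$ is eventually monotone, with limit $0$ or $\infty$. If they agree, its logarithmic derivative is $O(1/(\beta\log^2\beta))$, which is integrable.

Finally, (4.5) holds for every subanalytic set of positive measure. So $\pi_\beta^\Omega(B)$ converges for every box $B$. These measures are tight, and hence converge weakly. ∎

## 5. Proof of Lemma 2

Let $\rho$ be $e^{-\beta U}$ times any positive $C^1$ function of $\tau$. Then (3.4) reads $p'=\nabla\cdot(\rho\nabla h)$. For $\Psi\in C^2$,

$$(\Psi(h)\rho)'=\nabla\cdot(\rho\nabla\Psi(h))-\Psi_{hh}|\nabla h|^2\rho+(\Psi-h\Psi_h)\rho'.\tag{5.1}$$

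Take $\Psi(h)=g:=h/(1+h)$, and note that $|\nabla g|^2\le|\nabla h|^2/(1+h)^3$. Integration gives

$$A(\tau_2)-A(\tau_1)=\int_{\tau_1}^{\tau_2}\Big(2D+\int g^2\rho'\Big)d\tau.\tag{5.2}$$

To justify this on $\mathbb R^n$, multiply (5.1) by $\chi^2$ for a cutoff $\chi$. The divergence term is at most $2(\int\chi^2|\nabla g|^2\rho)^{1/2}(\int|\nabla\chi|^2\rho)^{1/2}$. Absorbing it shows first that $D$ is locally integrable in time. The term then vanishes as $\chi\uparrow1$.

Now let $\rho$ be a reference. We have

$$\rho'=-b\beta(U-U_j)\rho=-b\beta(U-U_i)\rho+(z_i'/z_i)\rho\quad\text{for every }i.\tag{5.3}$$

For $0\le F\le1$ and large $\beta$,

$$\beta\int(U-H_j)_+F\rho\le K\ell\int F\rho+1/\beta.\tag{5.4}$$

Indeed, by (3.2), the set $\{\beta(U-H_j)>K\ell\}$ contributes at most $1/\beta$ if the constant $K$ is large.

We bound $\int g^2\rho'$ from below on each cell. We use $g_iz_i\le A\le1$ and $\int_{P_i}(g-g_i)^2\rho\le CD$.

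*Cells with $H_i<H_j$.* Here $z_i$ grows exponentially in $\beta$, and $\int_{P_i}g^2\rho\le CD+1/z_i$. By the first form of (5.3), together with (5.4) and $U_j\ge H_j$,

$$\int_{P_i}g^2\rho'\ge-Cb\ell D-Cb/\beta.$$

*Cells with $H_i\ge H_j$.* Use the second form of (5.3). Its last term contributes at least $-(z_i')_-$. In the other term, write

$$g^2=g_i^2+2g_i(g-g_i)+(g-g_i)^2.$$

The constant $g_i^2$ contributes zero. By (3.2) and the Schwarz inequality, the middle part contributes at most $Cb\,g_iz_i^{1/2}D^{1/2}\le CbD^{1/2}$ in absolute value. By (5.4) and $U_i\ge H_j$, the last part contributes at least $-Cb\ell D-b/\beta$.

Add these bounds and use $b\ell\to0$. For large $\tau$,

$$\int g^2\rho'\ge-D-\varepsilon,\qquad\varepsilon=C(b^2+b/\beta)+\sum_i(z_i')_-.$$

The function $\varepsilon$ is integrable, by (3.3) and Lemma 1(b). Now (5.2) proves the lemma. ∎

## 6. Proof of Lemma 3

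We need two standard facts. First, by (A1) and $\beta\ge\beta(0)>2$, the generator of (1.1) applied to $e^U$ is at most $C-e^U$. So the process does not explode, and its laws are tight, as in [5, Lemma 4.1].

Second, for each $R$ and all large $\tau$,

$$p\le C_R\beta^n\quad\text{on }\{U\le R\}.\tag{6.1}$$

Indeed, near this compact set, (3.4) has bounded coefficients on the space scale $1/\beta$ and the time scale $1/\beta^2$. By the parabolic Harnack inequality [1], $p(\tau,x)$ is at most a constant times the infimum of $p(\tau+\beta^{-2},\cdot)$ on the ball of radius $1/\beta$ about $x$. That infimum is at most $C\beta^n$.

Fix $R$ and a large time $\tau_0$. Let $\beta_0,\ell_0$ be the values of $\beta,\ell$ at $\tau_0$. Constants may now depend on $R$. Put

$$\mathcal J=[\tau_0,\tau_0+\ell_0^{1+\eta}],\qquad L=\ell_0^{1+\eta/2},\qquad\omega(E)=\frac L{L+\beta_0d(E)},\qquad\psi=U+\frac{\log p}\beta.$$

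By (3.3), $\int_{\mathcal J}b\,d\tau\le C$. So $\beta_0\le\beta\le C\beta_0$ on $\mathcal J$.

For $E\in[-2,R+2]$, apply (5.2) with $\rho=e^{-\beta(U-E)}$, and call the resulting dissipation $D_E$. Since

$$\int g^2\rho'\ge-b\int\beta(U-E)_+e^{-\beta(U-E)}dx\ge-Cb,$$

we get $\int_{\mathcal J}D_E\,d\tau\le C$. Here $h=e^{\beta(\psi-E)}$, so

$$D_E=\int\frac h{(1+h)^3}\,\beta^2|\nabla\psi|^2p\ge c\int_{|\psi-E|\le1/\beta}\beta^2|\nabla\psi|^2p.$$

Integrate against $\beta_0\omega(E)^2dE$, whose total mass on $[-2,R+2]$ is at most $CL$. If $|\psi-E|\le1/\beta$, then $\omega(E)\ge\omega(\psi)/2$. So there is a time in $\mathcal J$ at which

$$\int_{-1\le\psi\le R+1}\omega(\psi)^2\beta^2|\nabla\psi|^2p\le CL/\ell_0^{1+\eta}=C\ell_0^{-\eta/2}.\tag{6.2}$$

We work at this time. Let $0\le\chi\le1$ be smooth, supported in $[-1,R+1]$, and equal to $1$ on $[-\frac12,R+\frac12]$. Put

$$f=e^{\beta\psi/2}\chi(\psi)\omega(\psi),\qquad\text{so that}\qquad f^2e^{-\beta U}=\chi(\psi)^2\omega(\psi)^2p.$$

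This $f$ is bounded and locally Lipschitz. Since $|d\omega/dE|\le\beta\omega$, (6.2) gives $\int|\nabla f|^2d\mu\to0$ as $\tau_0\to\infty$. Also $\int f^2d\mu\le1$. By (2.1) and (3.1),

$$\Big\|f^2e^{-\beta U}-\sum f_i^2\mu_i\,\pi_i\Big\|\to0,\qquad\int\beta^2d(U)^2\chi(\psi)^2\omega(\psi)^2p\le C.\tag{6.3}$$

It remains to show that the factor $\chi^2\omega^2$ removes little mass. Let $B=\{U\le R,\ p\ge1/\beta\}$. Its complement has $p$-mass at most $\int_{U>R}p+C/\beta$. On $B$, (6.1) gives $\beta|\psi-U|\le C\ell=o(L)$, and hence $\chi(\psi)=1$.

Fix $\delta>0$. At a point of $B$ where $\omega(\psi)\le1-\delta$, we have $\beta_0d(\psi)\ge\delta L$. So $d(U)\ge d(\psi)/2$ there, and

$$\beta d(U)\omega(\psi)\ge\tfrac12\beta_0d(\psi)\omega(\psi)=\tfrac12L(1-\omega(\psi))\ge\tfrac12\delta L.$$

By (6.3), these points have $p$-mass at most $C/(\delta L)^2$, which tends to zero. As $\delta$ is arbitrary,

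$$\Big\|p-\sum f_i^2\mu_i\,\pi_i\Big\|\le\int_{U>R}p+o(1).$$

Let $\tau_0\to\infty$ and then $R\to\infty$, using tightness. Passing to a subsequence along which the coefficients $f_i^2\mu_i$ converge proves the lemma. ∎

## 7. Proof of Lemma 4

Consider one interval $[s,s+2]$, with $s=s_k$ and $e=e_k$. Let $\Gamma=\{\beta(U-H_j)\le-(n+1)\ell\}$, where $\beta$ and $\ell$ are taken at time $s$. Since $\mu(\Omega)=O(\mu_j)$, every cell of $\Omega$ has $H_i\ge H_j$. So $\Omega\cap\Gamma$ is null.

CLAIM. *There is a locally Lipschitz function $0\le\phi\le1$, vanishing on $\Gamma$, such that throughout $[s,s+2]$,*

$$\int\big(|\nabla\phi|^2+|\phi^2-1_\Omega|\big)\rho\le Ce.\tag{7.1}$$

*Proof.* At time $s$, choose $0\le f\le1$ with $\int(|\nabla f|^2+(f-1_\Omega)^2)\rho\le ve$. Then $\int f^2\rho\le C$.

Let $\hat f$ be the average of $f$ over balls of radius $1/\beta$. Put $\tilde f=\chi\hat f+(1-\chi)f$, where $\chi$ is a fixed compactly supported cutoff equal to $1$ on $\{U\le H_j\}$. Near the support of $\chi$, $\rho$ varies by a bounded factor on these balls. Therefore

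$$\int\big(|\nabla\tilde f|^2+(\tilde f-f)^2\big)\rho\le Ce,\qquad\tilde f^2\le C\beta^n/\rho\le C/\beta\quad\text{on }\Gamma.$$

Put $\phi=\Theta(\tilde f)$, with $\Theta$ as in the proof of Theorem 3. For large $s$, $\phi$ vanishes on $\Gamma$. Also $|\phi^2-1_\Omega|\le16(\tilde f-1_\Omega)^2$, which gives (7.1) at time $s$.

By (5.3) and (3.2),

$$\rho'\le Cb\ell\,\rho\quad\text{off }\Gamma,\text{ throughout }[s,s+2].\tag{7.2}$$

The integrand of (7.1) vanishes almost everywhere on $\Gamma$, so (7.1) persists on the whole interval. ∎

Now take $\Psi(h)=(1-h)_+^3$ in (5.1), and put

$$G=\Psi-h\Psi_h=(1-h)_+^2(1+2h).$$

Then $0\le G\le1$ and $\int|\nabla G|^2\rho\le CD$. Multiply (5.1) by $\phi^2$, integrate with a cutoff as in § 5, and complete the square. This gives, in integrated form,

$$\Big(\int\phi^2\Psi(h)\rho\Big)'\le\frac32\int|\nabla\phi|^2\rho+\int(\phi^2-1_\Omega)G\rho'+\int_\Omega G\rho'.$$

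The first term on the right is at most $Ce$. In the second, the part outside $\Omega$ is at most $Ce$, by (7.1) and (7.2). The part inside $\Omega$ is at most

$$b\beta\int_\Omega(U-H_j)(1-\phi^2)\rho\le Ce+b/\beta,$$

by (5.4). For the third term, use (5.3), (3.2) and (2.1). The $z_i$ are bounded for the cells of $\Omega$, so

$$\int_{P_i}G\rho'=-b\beta\int_{P_i}(U-U_i)(G-G_i)\rho+z_i'G_i\le CbD^{1/2}+|z_i'|.$$

Finally, $|\Lambda-\int\phi^2\Psi(h)\rho|\le Ce$ by (7.1). Summing over the intervals gives

$$\Lambda(\tau)\le\Lambda(s_0)+C\sum_ke_k+C\int_{s_0}^\infty\Big(bD^{1/2}+b/\beta+\sum_{P_i\subset\Omega}|z_i'|\Big).$$

The last integral tends to zero uniformly, by (3.3), Lemma 2 and Lemma 1(b). ∎

## 8. Proof of Theorem 4

Write points of $\mathbb R^{32}$ as $(z,y,w)\in\mathbb R^{28}\times\mathbb R\times\mathbb R^3$. Fix a unit vector $z_0$, and put

$$\xi=\frac{|z-z_0|}{(1+|z-z_0|^2)^{1/2}},\qquad u=y-\xi^6,\qquad G=y^2+\xi^{16},$$

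$$U=(|z|^2-1)^2+V,\qquad V=\xi^{12}u^2+G|w|^2+u^6+|w|^6.$$

The function $\xi^2$ is analytic with bounded derivatives. Examining $\nabla_wU$, $\partial_yU$ and $\nabla_zU$ in turn gives $|w|^5+|y|^5+|z|^3\le C(1+|\nabla U|)$. It follows that $|\Delta U|\le C(1+|\nabla U|)$, and (A1) holds.

The zero set of $U$ is the smooth compact manifold $\{|z|=1,\ u=0,\ w=0\}$, of dimension $27$. Let $M$ be this manifold with the point $\xi=0$ removed.

*The Gibbs measure.* Put $\delta=\beta^{-1/24}$ and

$$B_\beta=\{\,||z|-1|\le\beta^{-1/2},\ \ \delta\le\xi\le2\delta,\ \ |y|\le\delta^8,\ \ |w|\le\delta^4\}.$$

On $B_\beta$ we have $U\le C/\beta$, so $\mu(B_\beta)\ge c\delta^{59}$.

For an upper bound on $\mu$, drop the sixth powers. Integrate in $w$, and then in $y$, splitting at $|y|=\xi^6/2$. This gives

$$\iint e^{-\beta V}dw\,dy\le C\beta^{-3/2}\big(\xi^{-16}e^{-\beta\xi^{24}/4}+\beta^{-1/2}\xi^{-24}\big).$$

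The measure $e^{-\beta(|z|^2-1)^2}dz$ gives mass at most $C\beta^{-1/2}s^{27}$ to $\{\xi\le s\}$. So the two terms contribute $O(\delta^{59})$ and $O(\delta^{60})$. Hence, as $\beta\to\infty$,

$$\pi_\beta(B_\beta)\ge c_0>0,\qquad\pi_\beta\{\xi>s\}\to0\quad\text{for each }s>0.\tag{8.1}$$

*The gradient flow from $B_\beta$.* Consider the region $\delta/2\le\xi\le4\delta$, $U\le C/\beta$. There $|w|\le C\delta^4$ and $|u|\le C\delta^6$. So the sixth powers in $V$ are bounded by a multiple of its other terms, and $|\nabla_zV|\le CV^{1/2}$. From $\nabla_wU$ and $\partial_yU$ we get

$$G^{1/2}|w|\le C\delta^{-8}|\nabla U|,\qquad\xi^{12}|u|\le|\nabla U|+|y||w|^2\le C\delta^{-4}|\nabla U|.$$

Thus $V^{1/2}\le C\delta^{-10}|\nabla U|$. Using $\nabla_zU$, we conclude that $U^{1/2}\le C\delta^{-10}|\nabla U|$.

A gradient trajectory starting in $B_\beta$ therefore has length at most $C\delta^{-10}\beta^{-1/2}=C\delta^2$ while it stays in the region. For large $\beta$ it never leaves the region, and it converges to a point of $M$.

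*The motion along $M$.* On $M$ the Hessian of $U$ is nondegenerate in the normal directions. Let $\varpi^{-2}$ be the product of its nonzero eigenvalues. Then $\varpi$ is comparable to $\xi^{-24}$.

We use Katzenberger's theorem [13]; see [15] for the form of the limit under isotropic noise. Suppose the gradient trajectory from $x$ ends at a point of $M$. Run (1.1) from $x$ at constant inverse temperature $\bar\beta$. As $\bar\beta\to\infty$, the process $Z(\bar\beta\tau)$, $\tau>0$, converges in law, up to the exit from compact subsets of $M$, to the diffusion on $M$ started at that point with generator $\varpi^{-1}\operatorname{div}(\varpi\nabla\,\cdot\,)$.

The weight $\varpi$ is integrable on $M$. A cutoff around the removed point at scale $s$ has energy $O(s^{27-24-2})$, which tends to zero. So the limiting diffusion is conservative and positive recurrent on $M$. Fix $s>0$ such that its invariant law gives mass more than $\frac34$ to $\{\xi>s\}$.

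It follows that for each large $\beta$ there are $\bar\beta>2\beta$ and a time $T$ with the following property. The process started from $\pi_\beta$ and run at inverse temperature $\bar\beta$ satisfies

$$P\{\xi(Z(T))>s\}>c_0/2.\tag{8.2}$$

*The schedule.* Take $\beta_1$ large, and define $\beta_{k+1}$ and $T_k$ from $\beta_k$ by (8.2). At stage $k$, hold $\beta=\beta_k$ for a time at least $T_{k-1}$. Continue to hold it until $\beta_*(t)\ge\beta_{k+1}$ and $\|p(0,x,t,\cdot)-\pi_{\beta_k}\|\le1/k$ for all $|x|\le k$.

Then raise $\beta$ smoothly to $\beta_{k+1}$. By the strong Feller property, this can be done so quickly that (8.2) still holds for the initial law $\pi_{\beta_k}$, with $T_k$ counted from the end of the rise.

At the ends of the plateaus, $P\{\xi(Z)>s/2\}\to0$ by (8.1). At time $T_k$ after the $k$th rise, $P\{\xi(Z)>s\}\ge c_0/2-1/k$. So the law has no weak limit. ∎

## 9. Appendix

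(1) *Faster cooling gives infinitely many outcomes.* Let $U=(|x|^2-1)^2$ on $\mathbb R^2$, and let $d\beta/dt=(\log\beta)^{1+\eta}$. Then $\int^\infty\sigma^2dt<\infty$. Start on the unit circle at angle $\vartheta_0$.

The drift of $|Z|$ is nonnegative below $1$, and its martingale part stays in $[-\frac14,\frac14]$ forever with positive probability. On that event $|Z|\ge\frac12$ always. By the skew product representation, the angle $\vartheta(t)$ satisfies

$$Ee^{ik\vartheta(t)}=e^{ik\vartheta_0}\,E\exp\Big(-\frac{k^2}2\int_0^t\frac{\sigma^2}{|Z|^2}\,ds\Big)\to a_ke^{ik\vartheta_0},\qquad a_k>0.$$

These limits are linearly independent functions of $\vartheta_0$. The conclusion of Theorem 2 would put them all in the span of $w_1,\dots,w_r$, so it fails.

(2) *An outcome need not be a local minimum.* For $(x,y)\in\mathbb R\times\mathbb R^m$ with $m\ge6$, let

$$U=\frac{x^8}8-\frac{x^7}7+H+x^2|y|^2+|y|^4,\qquad H=\frac1{56}.$$

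Then (A1) holds. The only critical points are the global minimum $(1,0)$ and the origin, which is not a local minimum.

Take $\Omega=\{x^2\le|y|\le1\}$. On $\Omega$ we have $U-H\ge\frac12x^2|y|^2+|y|^4$, so $\pi^\Omega$ is the point mass at the origin. Also $\mu(\Omega)\ge ce^{-\beta H}\beta^{-(m+1)/4}$.

Use the test function $f=\chi(\beta^{1/6}x)$, where $\chi$ equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Then $|\nabla f|^2\le C\beta^{1/3}$. Gaussian integration in $y$ shows that the set where $f\ne1_\Omega$ or $\nabla f\ne0$ has $\mu$-mass $O(e^{-\beta H}\beta^{-1/6-m/3})$. Hence

$$\kappa_\Omega(\beta)\le C\beta^{-(m-5)/12}.$$

Suppose $\sigma^2=t^{-\theta}$ for large $t$, with $12/(m+7)<\theta<1$. By Theorem 3(ii), the limit law has an atom at the origin, from every starting point.

(3) *The two tests in Theorem 3 are nearly complementary.* Suppose $\beta\lambda_2$ is smaller than a suitable constant. Let $f$ be a second eigenfunction with variance one under $\pi_\beta$. By (2.1), which extends to $f$ by truncation, the step function $\sum f_i1_{P_i}$ has variance at least $\frac12$.

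So some gap $\delta$ between consecutive values of $f_i$ satisfies $\delta^2\pi_\beta(\Omega)\pi_\beta(\Omega^c)\ge1/(2N^2)$, where $\Omega$ is the union of the cells above the gap. Truncating $f$ to this gap and rescaling gives

$$\kappa_\Omega+\kappa_{\Omega^c}\le C\beta\lambda_2.\tag{9.1}$$

Suppose that one fixed $\Omega$ satisfies (9.1) for all large $\beta$. If $\int^\infty\lambda_2\,dt<\infty$, the proof of Theorem 3(ii) then puts two vectors with disjoint supports in $\mathcal K$. Under this extra hypothesis, therefore, $r=1$ if and only if $\int^\infty\lambda_2(\beta(t))\,dt=\infty$. We have not proved that $\Omega$ can always be chosen independently of $\beta$.
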